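\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bmx}{\beta^{\mathrm m}}
\newcommand{\br}{\beta^{\mathrm r}}
\newcommand{\Gm}{\Gamma^{\mathrm m}}
\newcommand{\Dm}{\Delta^{\mathrm m}}
\newcommand{\Vm}{V^{\mathrm m}}
\newcommand{\Bm}{B^{\mathrm m}}
\newcommand{\Bs}{B^{\mathrm s}}
\newcommand{\Vs}{\hat V_{\textsc{s}}}
\newcommand{\Vhw}{\hat V_{\textsc{hw}}}
\newcommand{\op}{o_{\mathbb P}}
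\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Misspecified regressions with mixed regressors:\\
consistent variance estimation whenever it is possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a misspecified model is analyzed conditional on some of its regressors, the Huber--White variance estimator is conservative. Gao and Ding proved this for smooth estimating equations and i.i.d.\ data. We determine exactly when the conservativeness can be removed. The fixed regressors may follow any law, and the estimating equations may be nonsmooth. We give a stratified sandwich estimator that is always conservative and is asymptotically no larger than the Huber--White estimator. It is consistent, with no smoothness in the regressors, if every countable partition of the regressor space leaves a vanishing fraction of the units alone in their cells. All i.i.d., stationary and replicated designs meet this condition. When it fails, no uniformly conservative estimator is consistent for all outcome distributions. For a randomized experiment with a binary outcome, we also find the exact minimax excess variance of honest confidence intervals and show that the same estimator attains it. The theory covers least squares, quantile regression and clustered data.
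\end{abstract}

\section{Introduction to variance estimation with mixed regressors}

Under misspecification, conditioning on regressors changes both the target of a regression and its sampling variance. \citet{GD} study the mixed design, in which some regressors are random and the others are conditioned on. An experiment with a randomized treatment and fixed covariates is the leading example. Their main result, Theorem 2.3, concerns independent and identically distributed (i.i.d.) data and continuously differentiable estimating equations. It shows that the $Z$-estimator is conditionally normal with a variance $\Vm$, while the Huber--White (HW) estimator \citep{Huber,White} estimates $\Vm+\Bm$. The bias $\Bm$ is positive semidefinite and in general does not shrink with the sample size.

The literature gives two kinds of answers to whether this bias can be removed. \citet{AIZ} remove it by matching on covariates, under i.i.d.\ sampling and smoothness of the conditional moments. \citet{Fogarty} and \citet{AAIW} reduce similar biases by projecting on covariates. On the other hand, no variance estimator is consistent when the means of the observations are unrestricted (\citealp[Lemma 6.1]{KBB}; see also \citealp{BPS,Yap}). These results do not locate the boundary between the two situations. \citet[Remark 6.1]{KBB} also ask which conservative estimator comes closest to the true variance.

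Our first contribution extends the theorem of \citet{GD} to arbitrary sequences of fixed regressors, to nonsmooth estimating equations, and to second moments. This includes quantile regression under fixed and mixed designs, which they leave open. In the same generality, we give a stratified variance estimator whose bias lies between $0$ and $\Bm$.

Our second and main contribution locates the boundary. We attach to the law of the fixed regressors a number $\rho\in[0,1]$, its isolation index. If $\rho=0$, the stratified estimator is consistent, however irregularly the outcome distribution depends on the regressors. If $\rho>0$, no uniformly conservative estimator has this property, even one that knows the law of the regressors. Thus a single estimator succeeds whenever any valid estimator does. Every i.i.d.\ design has $\rho=0$, so the bias disappears in the setting of their theorem.

Our third contribution measures the loss when it cannot be avoided. For a randomized experiment with a binary outcome, we compute two minimax constants over all honest confidence intervals. One concerns designs with a given bound on $\rho$. The other concerns uniformity over a class of treatment effect functions under i.i.d.\ sampling. The stratified interval attains both without knowing $\rho$ or the class.

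Table \ref{tab} lists the results. Section \ref{sec:Z} gives the general theory. Section \ref{sec:reg} treats least squares and quantile regression, Section \ref{sec:exp} treats experiments, and Section \ref{sec:cl} treats clusters. Section \ref{sec:disc} concludes. All proofs are in the Supplementary Material.

\begin{table}[ht]
\centering\small
\caption{Overview of results}\label{tab}
\begin{tabular}{llll}
\toprule
Setting & HW & Stratified & Theorem\\
\midrule
Any design & bias $\Bm$ & bias between $0$ and $\Bm$ & \ref{thm:any}\\
$\rho=0$ & bias $\Bm$ & consistent & \ref{thm:exact}\\
$\rho>0$ & \multicolumn{2}{l}{no valid estimator is always consistent} & \ref{thm:iff}\\
\midrule
Experiment, $\rho\le\rho_0\le1/2$ & excess $a^2$ & excess $4a^2\rho_0(1-\rho_0)$, minimax & \ref{thm:rho}\\
Experiment, i.i.d., class $\mathcal F$ & excess $\sup_{\mathcal F}\V\{\tau(u)\}$ & excess $\chi(\mathcal F)^2$, minimax & \ref{thm:chi}\\
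\bottomrule
\end{tabular}

\smallskip
\footnotesize\emph{Notes:} ``Excess'' is the worst-case excess variance when the conditional treatment effect $\tau$ is bounded by $a$. The quantity $\chi$ is the Hausdorff measure of noncompactness. See Section \ref{sec:exp}.
\end{table}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $v^{\otimes2}=vv^\T$, and $A\preceq B$ if $B-A$ is positive semidefinite. The symbol $\V$ denotes variance, $\Phi$ is the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$. Dependence on $n$ is usually suppressed. Suprema, estimands and estimators are assumed measurable.

\section{Consistent variance estimation for $Z$-estimators}\label{sec:Z}

We observe $w_i=(y_i,x_{i1},x_{i2})$ for $i=1,\dots,n$ and condition on $u_i=x_{i2}$, which takes values in a standard Borel space $\mathcal U$. We call $U=(u_1,u_2,\dots)$ the \emph{design sequence} and its law the \emph{design}. The design is arbitrary and may be deterministic. Given $U$, the $w_i$ are independent with laws $K(\cdot\mid u_i)$, where $K$ is an unknown Markov kernel. A constant $u_i$ gives the random design, and an empty $x_{i1}$ gives the fixed design.

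The symbols $\PP_K$, $\E_K$, $\V_K$, $\op$ and $O_\PP$ are conditional on $U$. The qualifier ``a.s.'' after a conditional statement refers to the law of $U$. We write $\bE g=n^{-1}\sum_{i}\E_K\,g(w_i)$.

\subsection{Arbitrary designs}

For an estimating function $\psi(w;b)\in\mathbb R^p$ with $b\in\mathbb R^p$, let
\[
\bar\psi(b)=\frac1n\sum_{i=1}^n\psi(w_i;b),\qquad
m(u;b)=\int\psi(w;b)\,K(\mathrm dw\mid u),\qquad
\Psi(b)=\frac1n\sum_{i=1}^nm(u_i;b).
\]
The estimand $\bmx$ is a root of $\Psi$. Put $m_i=m(u_i;\bmx)$ and $\Dm=n^{-1}\sum_i\V_K\{\psi(w_i;\bmx)\}$. For a closed ball $\Theta$, define the envelope and the local oscillation
\[
F(w)=\sup_{b\in\Theta}\|\psi(w;b)\|,\qquad
\omega(w;b,r)=\sup_{b'\in\Theta:\,\|b'-b\|\le r}\|\psi(w;b')-\psi(w;b)\|.
\]

\begin{assumption}\label{A}
There are a closed ball $\Theta$ and constants $c,C>0$, which may depend on the design sequence, such that the following hold for all large $n$.
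\begin{enumerate}[(a)]
\item $\Psi$ has a root $\bmx$ whose $c$-neighborhood lies in $\Theta$, and $\|\Psi(b)\|\ge c\|b-\bmx\|$ on $\Theta$.
\item $\lim_{t\to\infty}\limsup_n\bE\{F^21(F>t)\}=0$.
\item $\bE\,\omega(\cdot\,;b,r)\le Cr$ for all $b\in\Theta$ and $r>0$.
\item There are matrices $\Gm$ with $\|\Gm\|+\|(\Gm)^{-1}\|\le C$ and
\[
\lim_{r\to0}\limsup_n\sup_{0<\|b-\bmx\|\le r}\frac{\|\Psi(b)-\Gm(b-\bmx)\|}{\|b-\bmx\|}=0.
\]
\item $\Dm\succeq cI$.
\end{enumerate}
\end{assumption}

The function $\psi$ may be discontinuous in $b$, and $K$ need only be measurable in $u$. None of $\bmx$, $\Gm$ and $\Dm$ has to converge. Let $\hat\beta$ be any estimator with
\begin{equation}\label{eq:root}
\PP_K(\hat\beta\in\Theta)\to1,\qquad \bar\psi(\hat\beta)=\op(n^{-1/2}).
\end{equation}
Let $\hat\Gamma$ be any estimator with $\hat\Gamma=\Gm+\op(1)$. The proof of Theorem \ref{thm:any} shows that both exist. A minimizer of $\|\bar\psi\|$ over $\Theta$, up to an error $1/n$, satisfies \eqref{eq:root}. For the $j$th column of $\hat\Gamma$ one can use $\{\bar\psi(\hat\beta+he_j)-\bar\psi(\hat\beta)\}/h$, where $e_j$ is the $j$th unit vector and $n^{-1/2}\le h\to0$.

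To define the variance estimator, fix finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal U$. We require that each refines or equals its predecessor, that together they generate the Borel $\sigma$-field, and that $\mathcal P_n$ has $o(n)$ cells. Such partitions exist on every standard Borel space. On $[0,1]^d$, dyadic cubes of side about $n^{-1/(2d)}$ will do. Divide the $n$ units into strata in two steps.
\begin{enumerate}[1.]
\item For each value that occurs at least twice among $u_1,\dots,u_n$, the units with that value form a \emph{replicate stratum}.
\item The remaining units are \emph{unreplicated}. Those in a common cell of $\mathcal P_n$ form a \emph{cell stratum}.
\end{enumerate}
Let $n_s$ be the size of stratum $s$, and let $\hat\psi_i=\psi(w_i;\hat\beta)$. Define
\begin{equation}\label{eq:est}
\hat\Delta_{\textsc{hw}}=\frac1n\sum_{i=1}^n\hat\psi_i^{\otimes2},\qquad
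\hat\Delta_{\textsc{s}}=\hat\Delta_{\textsc{hw}}-\frac1n\sum_{s:\,n_s\ge2}\frac1{n_s-1}\sum_{i,j\in s:\,i\ne j}\hat\psi_i\hat\psi_j^\T,
\end{equation}
and set $\Vhw=n^{-1}\hat\Gamma^{-1}\hat\Delta_{\textsc{hw}}\hat\Gamma^{-\T}$ and $\Vs=n^{-1}\hat\Gamma^{-1}\hat\Delta_{\textsc{s}}\hat\Gamma^{-\T}$. Thus $\hat\Delta_{\textsc{s}}$ replaces the raw second moment of the scores by their sample covariance in each stratum with at least two units.

With $\bar m_s$ the mean of $m_i$ over stratum $s$, define $\Vm=(\Gm)^{-1}\Dm(\Gm)^{-\T}$ and
\[
\Bm=(\Gm)^{-1}\Big\{\frac1n\sum_im_i^{\otimes2}\Big\}(\Gm)^{-\T},\qquad
\Bs=(\Gm)^{-1}\Big\{\frac1n\sum_s\sum_{i\in s}(m_i-\bar m_s)^{\otimes2}\Big\}(\Gm)^{-\T}.
\]

\begin{theorem}\label{thm:any}
At every design sequence that satisfies Assumption \ref{A},
\[
(\Vm)^{-1/2}\sqrt n(\hat\beta-\bmx)\mid U\overset{\mathrm d}{\to}\mathcal N(0,I),
\]
and
\[
n\Vhw=\Vm+\Bm+\op(1),\qquad n\Vs=\Vm+\Bs+\op(1),\qquad 0\preceq\Bs\preceq\Bm.
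\]
The same holds if the kernel and the design points change with $n$.
\end{theorem}

By the last sentence, the conclusions are uniform over any family in which the constants and limits in Assumption \ref{A} are uniform. Wald inference based on $\Vs$ is therefore uniformly valid over such a family, whatever the design.

The treatment of nonsmooth $\psi$ adapts \citet{Huber}, and numerical derivatives are used for the same purpose by \citet{PP}. Within-stratum variances are also classical: they underlie pure-error and collapsed-strata estimators, and they are graph-Laplacian forms of the kind studied by \citet{Bai}. What is new is the next two theorems, which show that these particular strata remove the bias whenever it can be removed.

\subsection{Designs that allow consistent estimation}

For a countable Borel partition $\Pi$ of $\mathcal U$, let $S_n(\Pi)$ be the number of units $i\le n$ whose cell contains no other unit $j\le n$. The \emph{isolation index} $\rho$ of the design is the smallest constant such that, for every countable Borel partition $\Pi$,
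\[
\limsup_{n\to\infty}S_n(\Pi)/n\le\rho\quad\text{a.s.}
\]
The partition may depend on the law of $U$ but not on its realization.

\begin{proposition}\label{prop:ex}
We have $\rho=0$ in each of the following cases:
(a) the sequence $U$ is stationary, for example i.i.d.;
(b) the $u_i$ are independent and their laws are all bounded above by one finite measure;
(c) the fraction of unreplicated units tends to zero a.s.
For a deterministic design, $\rho$ is the upper limit of the fraction of unreplicated units.
\end{proposition}

\begin{theorem}\label{thm:exact}
Suppose $\rho=0$. For every $\psi$ and every kernel $K$ that satisfy Assumption \ref{A} a.s.,
\[
n\Vs=\Vm+\op(1)\quad\text{and}\quad
\Vs^{-1/2}(\hat\beta-\bmx)\mid U\overset{\mathrm d}{\to}\mathcal N(0,I)\qquad\text{a.s.}
\]
\end{theorem}

Hence Wald intervals and ellipsoids based on $\Vs$ have conditional coverage tending to exactly $1-\alpha$. The exceptional null set may depend on $K$. This is why a continuous i.i.d.\ design has $\rho=0$, although its realizations, viewed as deterministic designs, have $\rho=1$.

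The aim of succeeding whenever success is possible comes from the learning theory of \citet{Hanneke}. So do the use of countable partitions and the use of limiting frequencies of shrinking sets in our proof. Universal online learning is possible exactly when $o(n)$ cells of every countable partition are occupied \citep{Hanneke,Blanchard}. The condition $\rho=0$ counts only the cells occupied once, and it is strictly weaker. For example, $u_{2j-1}=u_{2j}=j$ has $\rho=0$ but occupies about $n/2$ cells.

\begin{remark}\label{rem}
Continuity can replace the condition on the design. If $\mathcal U=[0,1]^d$, the $\mathcal P_n$ are dyadic, and $m(\cdot\,;b)$ is continuous for each $b$, then $\Bs\to0$ at every design sequence that satisfies Assumption \ref{A}.
\end{remark}

\subsection{Designs that rule out consistent estimation}

The converse needs only a model that allows two different conditional means. Take kernels $K_+$ and $K_-$, with conditional means $m_+$ and $m_-$, and let $K_0=(K_++K_-)/2$. For a Borel map $\xi:\mathcal U\to\{-1,0,1\}$, let $K_\xi(\cdot\mid u)$ equal $K_-$, $K_0$ or $K_+$ at $u$ according to $\xi(u)$. Let $\mathcal K$ be the set of all such kernels. An estimator $\tilde V$ of $\Vm$ is \emph{uniformly conservative} if, for every $\epsilon>0$,
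\[
\inf_{K\in\mathcal K}\PP_K(\tilde V\succeq\Vm-\epsilon I)\to1\quad\text{a.s.}
\]
This is the conditional guarantee that $n\Vhw$ provides. The estimator is \emph{consistent on $\mathcal K$} if, for each $K\in\mathcal K$, $\tilde V=\Vm+\op(1)$ a.s.

\begin{theorem}\label{thm:iff}
Suppose that a.s.\ Assumption \ref{A} holds uniformly over $\mathcal K$, with a nonrandom $\Theta$. Suppose also that $\|m_+(u;b)-m_-(u;b)\|\ge2d_0>0$ for all $u\in\mathcal U$ and $b\in\Theta$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\rho=0$.
\item $n\Vs$ is consistent on $\mathcal K$.
\item Some uniformly conservative estimator is consistent on $\mathcal K$. This estimator may depend on $K_+$, $K_-$ and the law of $U$.
\end{enumerate}
\end{theorem}

The hypotheses can be met under every design: take $\psi=y-b$, and let $y$ be $\mathcal N(\pm1,1)$ under $K_\pm$. The model with unrestricted means is the case $u_i=i$, for which $\rho=1$. The proof uses the idea, also behind Lemma 6.1 of \citet{KBB}, that a randomly chosen mean observed only once looks like noise.

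\subsection{Independent and identically distributed data}

In this subsection $\E$ and $\V$ refer to the law of one observation.

\begin{corollary}\label{cor:iid}
Let the $w_i$ be i.i.d.\ with $\E\psi(w;\br)=0$. Suppose that on a closed ball centered at $\br$:
\begin{enumerate}[(i)]
\item $\E F^2<\infty$;
\item for almost every $u$, $m(u;\cdot)$ is continuously differentiable and $\E\{\omega(w;b,r)\mid u\}\le L(u)r$ for all $b$ and $r$, where $\E L(u)<\infty$;
\item $\Gamma^{\mathrm r}=\E\nabla_bm(u;\br)$ and $\E\V\{\psi(w;\br)\mid u\}$ are nonsingular.
\end{enumerate}
If $\hat\beta\to\br$ and $\sqrt n\,\bar\psi(\hat\beta)\to0$ with probability one, then the conclusions of Theorems \ref{thm:any} and \ref{thm:exact} hold a.s.
\end{corollary}

Corollary \ref{cor:iid} contains Theorems 2.1--2.3 of \citet{GD}. Here we read the identification, moment and rank conditions of their Assumption 1 at the population level, and we make explicit the nondegeneracy needed to standardize by $\Vm$. Their envelope condition on $\nabla_b\psi$ gives (ii), with $L(u)=\E(\sup_b\|\nabla_b\psi\|\mid u)$. The uniform strong law gives $\hat\beta\to\br$ and the consistency of their analytic $\hat\Gamma$. The corollary lowers their $2+\delta$ moments to two and drops the differentiability of $\psi$. It also replaces conservative inference by asymptotically exact inference.

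For i.i.d.\ data it is known that a residual variance can be estimated without smoothness \citep{DSGW}. The i.i.d.\ case of Theorem \ref{thm:exact} is a conditional counterpart for $Z$-estimators. Unlike the result of \citet{AIZ}, it needs no smoothness in $u$ and holds conditionally on almost every design sequence.

\section{OLS and quantile regression as special cases}\label{sec:reg}

Let $x_i\in\mathbb R^p$ be the regressor vector, a function of $(x_{i1},u_i)$. Ordinary least squares (OLS) has $\psi(w;b)=x(y-x^\T b)$ and $\hat\Gamma=-n^{-1}\sum_ix_ix_i^\T$.

\begin{corollary}\label{cor:ols}
Under any design, suppose that a.s.\ $H=\|x\|(|y|+\|x\|)$ satisfies Assumption \ref{A}(b) in place of $F$, and the smallest eigenvalues of $\bE(xx^\T)$ and $\Dm$ have positive lower limits. Then the conclusions of Theorem \ref{thm:any} hold a.s.\ for OLS. If $\rho=0$, so do those of Theorem \ref{thm:exact}.
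\end{corollary}

Quantile regression at level $q\in(0,1)$ has $\psi(w;b)=x\{q-1(y\le x^\T b)\}$. Let $\hat\beta$ minimize the usual check loss, and let $\hat\Gamma$ be the numerical derivative.

\begin{corollary}\label{cor:qr}
Let the $w_i$ be i.i.d., with $\E\|x\|^2<\infty$ and $\E\psi(w;\br)=0$. Suppose $y$ has a conditional density $f(y\mid x,u)$ that is uniformly bounded and continuous in $y$. Suppose $\E\{f(x^\T\br\mid x,u)xx^\T\}$ is nonsingular. Then the conclusions of Theorems \ref{thm:any} and \ref{thm:exact} hold a.s.
\end{corollary}

The conditional quantile need not be linear, or even continuous, in the regressors. \citet{ACF} treat the random design. Corollary \ref{cor:qr} supplies the extension to fixed and mixed designs raised in the discussion of \citet{GD}.

\section{Optimal confidence intervals for causal inference}\label{sec:exp}

Let $Z_i$ be a randomized binary treatment and $u_i$ the covariates. Let $\tau(u)$ be the conditional average treatment effect and $\bar\tau=n^{-1}\sum_i\tau(u_i)$. \citet[Theorems 4.3 and 4.5]{GD} show that the additive and fully interacted regressions both target $\bar\tau$. In each case the estimator is an OLS contrast whose weights depend only on the design sequence. Under Corollary \ref{cor:ols}, $\Vs$ therefore gives valid intervals for $\bar\tau$, with exact limiting coverage when $\rho=0$.

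We now ask whether any other interval, of Wald type or not, can be shorter. We study the simplest experiment. Given $U$, the $Z_i$ are i.i.d.\ Bernoulli$(1/2)$, and the outcomes are binary with
\[
\PP_\tau(y_i=1\mid Z_i)=\tfrac12+(Z_i-\tfrac12)\tau(u_i).
\]
For $a\in(0,1)$, let $\mathcal T_a$ be the set of Borel functions with $|\tau|\le a$. The difference in means, which is the slope in the OLS fit of $y_i$ on $(1,Z_i)$, has asymptotic conditional variance
\[
v(\tau)=1-\frac1n\sum_{i=1}^n\tau(u_i)^2 .
\]
HW adds $n^{-1}\sum_i\{\tau(u_i)-\bar\tau\}^2$ to this variance. The \emph{stratified interval} is the Wald interval for this slope based on $\Vs$.

An interval $C_n$ is \emph{honest} at a design sequence if
\[
\liminf_n\inf_{\tau\in\mathcal T_a}\PP_\tau(\bar\tau\in C_n)\ge1-\alpha\quad\text{for every }a<1.
\]
We measure its length $|C_n|$ by the implied variance $\tilde v=n|C_n|^2/(4z^2)$. For a Wald interval, $\tilde v/n$ is the variance estimate.

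\subsection{Arbitrary designs}

Fix $a\in(0,1)$. An interval has \emph{excess at most $\gamma$} under a design if, for every $\tau\in\mathcal T_a$ and $\epsilon>0$,
\[
\PP_\tau\{\tilde v>v(\tau)+\gamma+\epsilon\}\to0\quad\text{a.s.}
\]
Let $\phi(r)=4r(1-r)$ for $0\le r\le1/2$, and $\phi(r)=1$ for $1/2<r\le1$.

\begin{theorem}\label{thm:rho}
\begin{enumerate}[(a)]
\item The stratified interval is honest at every design sequence. Under a design with index $\rho$, it has excess at most $a^2\phi(\rho)$.
\item Let $\mathcal U=[0,1]$ and $\rho_0\in[0,1]$. If an interval is honest at every design sequence and has excess at most $\gamma$ under every design with $\rho\le\rho_0$, then $\gamma\ge a^2\phi(\rho_0)$.
\item Fix any one design, with index $\rho$. If an interval is a.s.\ honest and has excess at most $\gamma$ under that design, then $\gamma\ge a^2\rho$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) identify the minimax excess as $a^2\phi(\rho_0)$. The worst-case excess of HW is already $a^2$ under a uniform i.i.d.\ design. By part (c), knowledge of the design can improve the bound in (a) by at most a factor of four. In particular, an honest interval with zero excess exists if and only if $\rho=0$.

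\subsection{Uniformity under i.i.d.\ sampling}

Let the $u_i$ be i.i.d.\ with law $Q$, so that the stratified interval has zero excess at each $\tau$. It remains to see over which classes this holds uniformly. Let $\Pr_\tau$ denote probability averaged over $U$. The \emph{uniform excess} of an interval over a nonempty class $\mathcal F\subset\mathcal T_a$ is
\[
\inf\Big\{\gamma\ge0:\ \sup_{\tau\in\mathcal F}\Pr\nolimits_\tau\{\tilde v>v(\tau)+\gamma\}\to0\Big\}.
\]
Let $\chi(\mathcal F)$ be the infimum of all $r$ such that finitely many $L_2(Q)$ balls of radius $r$ cover $\mathcal F$. This is the Hausdorff measure of noncompactness.

\begin{theorem}\label{thm:chi}
For every $Q$ and $\mathcal F$, each a.s.\ honest interval has uniform excess at least $\chi(\mathcal F)^2$. The stratified interval has uniform excess equal to $\chi(\mathcal F)^2$.
\end{theorem}

Thus an honest interval can attain the variance $v(\tau)$ uniformly over $\mathcal F$ exactly when $\mathcal F$ is totally bounded in $L_2(Q)$. One interval is optimal for all $Q$ and $\mathcal F$ simultaneously. For this experiment, Theorems \ref{thm:rho} and \ref{thm:chi} give a minimax answer to the question of \citet{KBB}. The optimality results of \citet{Yap} compare quadratic forms when the means range over a linear space. Ours compare all honest intervals. Mixture arguments for the length of honest intervals go back at least to \citet{Low}.

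\section{Clustered data}\label{sec:cl}

Section \ref{sec:Z} allows $w_i$ to be a whole cluster. Let $u_i$ record the size $n_i$ of cluster $i$ and the fixed regressors of its members. These records form a standard Borel space. Let $\psi(w_i;b)$ be the sum of the members' estimating functions, and let $n$ count clusters. Then $\Vhw$ is the usual cluster-robust estimator, and Theorems \ref{thm:any}--\ref{thm:iff} apply as stated, with arbitrary dependence within clusters.

In particular, under Assumption \ref{A}, $\Vs$ removes the bias in Theorem 5.3 of \citet{GD} when the clusters follow a common kernel and their records are i.i.d.\ or stationary. Assumption \ref{A}(b) restricts the cluster sizes. With bounded unit-level scores it holds if $n^{-1}\sum_in_i^{2+\delta}=O(1)$ for some $\delta>0$.

\section{Discussion}\label{sec:disc}

The conservativeness of HW under a mixed design can be removed, for all outcome distributions and without losing conditional validity, exactly when the isolation index is zero. The analyst does not need to know the index, because $\Vs$ is valid in either case and is asymptotically no larger than $\Vhw$.

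The results are first-order and keep the dimension $p$ fixed. They give no rate for $\Bs$, and the finite-sample gain will depend on how well the partitions capture the variation in $m_i$. The necessity statements concern procedures that are valid conditionally on the design sequence. The exact constants in Section \ref{sec:exp} are proved only for the binary experiment, whereas the equivalence in Theorem \ref{thm:iff} holds for general estimating equations.

\begin{thebibliography}{99}\small
\bibitem[Abadie et~al.(2020)]{AAIW} Abadie, A., Athey, S., Imbens, G.~W. and Wooldridge, J.~M. (2020). Sampling-based versus design-based uncertainty in regression analysis. \emph{Econometrica} 88, 265--296.
\bibitem[Abadie et~al.(2014)]{AIZ} Abadie, A., Imbens, G.~W. and Zheng, F. (2014). Inference for misspecified models with fixed regressors. \emph{J. Amer. Statist. Assoc.} 109, 1601--1614.
\bibitem[Angrist et~al.(2006)]{ACF} Angrist, J., Chernozhukov, V. and Fern\'andez-Val, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. \emph{Econometrica} 74, 539--563.
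\bibitem[Bachoc et~al.(2020)]{BPS} Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. \emph{Ann. Statist.} 48, 440--463.
\bibitem[Bai et~al.(2026)]{Bai} Bai, Y., Huang, X., Romano, J.~P., Shaikh, A.~M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.
\bibitem[Blanchard(2022)]{Blanchard} Blanchard, M. (2022). Universal online learning: an optimistically universal learning rule. arXiv:2201.05947.
\bibitem[Devroye et~al.(2003)]{DSGW} Devroye, L., Sch\"afer, D., Gy\"orfi, L. and Walk, H. (2003). The estimation problem of minimum mean squared error. \emph{Statist. Decisions} 21, 15--28.
\bibitem[Fogarty(2018)]{Fogarty} Fogarty, C.~B. (2018). On mitigating the analytical limitations of finely stratified experiments. \emph{J. R. Stat. Soc. B} 80, 1035--1056.
\bibitem[Gao and Ding(2026)]{GD} Gao, M. and Ding, P. (2026). Misspecified regressions with mixed regressors: robust inference and causal interpretation. arXiv:2607.09536.
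\bibitem[Hanneke(2021)]{Hanneke} Hanneke, S. (2021). Learning whenever learning is possible: universal learning under general stochastic processes. \emph{J. Mach. Learn. Res.} 22. arXiv:1706.01418.
\bibitem[Huber(1967)]{Huber} Huber, P.~J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.} 1, 221--233.
\bibitem[Jennrich(1969)]{Jennrich} Jennrich, R.~I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 633--643.
\bibitem[Kuchibhotla et~al.(2018)]{KBB} Kuchibhotla, A.~K., Brown, L.~D. and Buja, A. (2018). Model-free study of ordinary least squares linear regression. arXiv:1809.10538.
\bibitem[Low(1997)]{Low} Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\bibitem[Pakes and Pollard(1989)]{PP} Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.
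\bibitem[White(1982)]{White} White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\bibitem[Yap(2026)]{Yap} Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

Sections \ref{S1}, \ref{S2} and \ref{S3} prove the results of Sections \ref{sec:Z}, \ref{sec:reg} and \ref{sec:exp}, respectively.

\paragraph{Notation}
For an array $g=(g_1,\dots,g_n)$ of vectors, let
\[
|g|_n^2=\frac1n\sum_i\|g_i\|^2,\qquad W_n(g)=\frac1n\sum_s\sum_{i\in s}\|g_i-\bar g_s\|^2 .
\]
Then $W_n^{1/2}$ is a seminorm bounded by $|\cdot|_n$, and it vanishes on arrays that are constant within strata. A function $f$ on $\mathcal U$ is identified with the array of values $f(u_i)$. Put
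\[
\zeta_n(t)=\bE\{F^21(F>t)\},\qquad \sigma_n^2(r)=\sup_{b\in\Theta}\bE\,\omega(\cdot\,;b,r)^2.
\]
Since $\omega\le2F$, we have $\omega^2\le2t\omega+4F^21(F>t)$, so $\sigma_n^2(r)\le2tCr+4\zeta_n(t)$. Assumption \ref{A}(b) and (c) thus give
\begin{equation}\label{eq:mod}
\lim_{r\to0}\limsup_n\sigma_n(r)=0,\qquad \sup_r\sigma_n^2(r)\le4\bE F^2=O(1).
\end{equation}

\section{Proofs for Section \ref{sec:Z}}\label{S1}

\subsection{Arbitrary designs}

The first lemma is a version of Lemma 3 of \citet{Huber} for non-identical laws. Let $G=\bar\psi-\Psi$.

\begin{lemma}\label{lem:huber}
Under Assumption \ref{A},
\[
\sup_{b\in\Theta}\frac{\|G(b)-G(\bmx)\|}{n^{-1/2}+\|b-\bmx\|}=\op(1).
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. For $j\ge0$, let $r_j=2^jn^{-1/2}$ and $\Theta_j=\{b\in\Theta:\|b-\bmx\|\le r_j\}$. Choose an $\eta r_j$-net of $\Theta_j$, contained in $\Theta_j$, with at most $(3/\eta)^p$ points. If $b\in\Theta_j$ is within $\eta r_j$ of the net point $b_0$, Assumption \ref{A}(c) gives
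\[
\|G(b)-G(\bmx)\|\le\|G(b_0)-G(\bmx)\|
+\Big|\frac1n\sum_i\omega(w_i;b_0,\eta r_j)-\bE\,\omega(\cdot\,;b_0,\eta r_j)\Big|+2C\eta r_j .
\]
Each of the first two terms on the right has second moment at most $\sigma_n^2(r_j)/n$. Apply Chebyshev's inequality to each at level $\eta r_j$. Outside an event of probability at most
\[
2(3/\eta)^p\eta^{-2}\sum_{j\ge0}4^{-j}\sigma_n^2(r_j),
\]
we have $\sup_{b\in\Theta_j}\|G(b)-G(\bmx)\|\le2(1+C)\eta r_j$ for all $j$. This probability tends to zero by \eqref{eq:mod} and dominated convergence. For each $b$, the least $j$ with $b\in\Theta_j$ has $r_j\le2(n^{-1/2}+\|b-\bmx\|)$. The supremum in the lemma is therefore at most $4(1+C)\eta$ with probability tending to one.
\end{proof}

\begin{lemma}\label{lem:quad}
Suppose Assumption \ref{A} holds and $\hat\beta-\bmx=\op(1)$. Let $A$ be a symmetric $n\times n$ matrix that depends only on the design sequence, with $A_{ii}=1$ and $\|A\|\le2$. Write $Q_A(g)=n^{-1}\sum_{i,j}A_{ij}g_ig_j^\T$. Then $Q_A(\hat\psi)=\Dm+Q_A(m)+\op(1)$.
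\end{lemma}

\begin{proof}
Write $\psi_i=\psi(w_i;\bmx)$. For any two arrays,
\begin{equation}\label{eq:lip}
\|Q_A(g)-Q_A(g')\|\le2|g-g'|_n(|g|_n+|g'|_n).
\end{equation}
For each $r>0$, with probability tending to one, $|\hat\psi-\psi|_n^2\le n^{-1}\sum_i\omega(w_i;\bmx,r)^2$. The right side has mean at most $\sigma_n^2(r)$. Hence $|\hat\psi-\psi|_n=\op(1)$ by \eqref{eq:mod}. Since $|\psi|_n=O_\PP(1)$, we may replace $\hat\psi$ by $\psi$.

Next replace $\psi_i$ by $\psi_i1\{F(w_i)\le t\}$, and recompute $m_i$ and $\Dm$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality, this changes each of $Q_A(\psi)$, $Q_A(m)$ and $\Dm$ by at most $4\{\zeta_n(t)\bE F^2\}^{1/2}$ in expected norm. By Assumption \ref{A}(b), it suffices to treat the case $\|\psi_i\|\le t$.

In that case let $\varepsilon_i=\psi_i-m_i$. Then
\[
Q_A(\psi)-Q_A(m)=\frac1n\sum_i\varepsilon_i^{\otimes2}
+\frac1n\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j^\T
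+\frac1n\sum_{i,j}A_{ij}(\varepsilon_im_j^\T+m_j\varepsilon_i^\T).
\]
The three terms have means $\Dm$, $0$ and $0$. Their entries have variances $O(1/n)$, by independence and the bounds $\sum_{i,j}A_{ij}^2\le4n$ and $\sum_i\|\sum_jA_{ij}m_j\|^2\le4nt^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
\emph{Linearization.}
Let $\varepsilon_i=\psi(w_i;\bmx)-m_i$. Since $\sum_im_i=0$, we have $\bar\psi(\bmx)=n^{-1}\sum_i\varepsilon_i=O_\PP(n^{-1/2})$. Lemma \ref{lem:huber} gives, uniformly in $b\in\Theta$,
\begin{equation}\label{eq:exp}
\bar\psi(b)=\bar\psi(\bmx)+\Psi(b)+\op(1)\,(n^{-1/2}+\|b-\bmx\|).
\end{equation}
If $b-\bmx=\op(1)$, Assumption \ref{A}(d) lets us replace $\Psi(b)$ by $\Gm(b-\bmx)$ in \eqref{eq:exp}. At $b=\bmx-(\Gm)^{-1}\bar\psi(\bmx)$ this gives $\bar\psi(b)=\op(n^{-1/2})$. Near-minimizers of $\|\bar\psi\|$ therefore satisfy \eqref{eq:root}.

For any $\hat\beta$ satisfying \eqref{eq:root}, Assumption \ref{A}(a) and \eqref{eq:exp} give $\{c-\op(1)\}\|\hat\beta-\bmx\|\le O_\PP(n^{-1/2})$. Using the linear form of \eqref{eq:exp} at $\hat\beta$ then yields
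\[
\sqrt n(\hat\beta-\bmx)=-(\Gm)^{-1}n^{-1/2}\sum_i\varepsilon_i+\op(1).
\]
Using it at $\hat\beta+he_j$ as well shows that the $j$th column of the numerical derivative is $\Gm e_j+\op(1)\{1+n^{-1/2}/h\}=\Gm e_j+\op(1)$.

\emph{Asymptotic normality.}
Let $\varepsilon_i'$ be the centered version of $\psi(w_i;\bmx)1\{F(w_i)>t\}$. Then $\|\varepsilon_i-\varepsilon_i'\|\le2t$, so $\|\varepsilon_i\|\le2\|\varepsilon_i'\|$ whenever $\|\varepsilon_i\|>4t$. Hence
\[
\frac1n\sum_i\E_K\{\|\varepsilon_i\|^21(\|\varepsilon_i\|>4t)\}\le4\zeta_n(t).
\]
This gives the Lindeberg condition. The matrices $(\Vm)^{-1/2}$ and $(\Gm)^{-1}$ are bounded, so the Lindeberg--Feller theorem gives the normal limit.

\emph{Variance estimators.}
Lemma \ref{lem:quad} with $A=I$ gives the expansion of $\Vhw$. For $\Vs$, take $A_{ii}=1$, $A_{ij}=-1/(n_s-1)$ for distinct $i,j$ in a stratum $s$, and $A_{ij}=0$ otherwise. Its eigenvalues are $0$, $1$ or $n_s/(n_s-1)$, so $\|A\|\le2$. Also $\hat\Delta_{\textsc{s}}=Q_A(\hat\psi)$.

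It remains to compare $Q_A(m)$ with $D=n^{-1}\sum_s\sum_{i\in s}(m_i-\bar m_s)^{\otimes2}$. A replicate stratum contributes zero to both, because $m_i$ is constant on it. A cell stratum contributes at most $2(nn_s)^{-1}\sum_{i\in s}\|m_i\|^2$ to the norm of the difference. Since $\|m_i\|^2\le t^2+\E_K[F(w_i)^21\{F(w_i)>t\}]$,
\[
\|Q_A(m)-D\|\le2t^2|\mathcal P_n|/n+2\zeta_n(t).
\]
Letting $n\to\infty$ and then $t\to\infty$ gives the expansion of $\Vs$. The ordering follows from $0\preceq D\preceq n^{-1}\sum_im_i^{\otimes2}$. No step relates samples of different sizes, so the kernel and the design points may change with $n$.
\end{proof}

\subsection{Designs that allow consistent estimation}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Enumerate the cells of $\Pi$, and let $R_k$ be the union of all but the first $k$. The number of occupied cells, and hence $S_n(\Pi)$, is at most $k+\sum_{i\le n}1(u_i\in R_k)$. In case (a), the ergodic theorem shows that $n^{-1}\sum_i1(u_i\in R_k)$ converges a.s.\ to the conditional probability of $\{u_1\in R_k\}$ given the invariant $\sigma$-field. This limit decreases to zero a.s.\ as $k\to\infty$. In case (b), with bounding measure $\mu$, the strong law for bounded independent variables bounds the upper limit by $\mu(R_k)$, which tends to zero. Case (c) holds because a unit alone in its cell is unreplicated. For a deterministic design, that bound is attained by the partition into the individual design values and the rest of $\mathcal U$.
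\end{proof}

The next two lemmas turn a bound on isolated units into a bound on within-stratum variation. For a Borel set $A$, let
\[
\nu_n(A)=n^{-1}\#\{i\le n:\ u_i\in A,\ \text{unit $i$ is unreplicated among the first $n$}\}.
\]

\begin{lemma}\label{lem:shrink}
If $A_k$ are Borel sets with $A_k\downarrow\emptyset$, then $\lim_k\limsup_n\nu_n(A_k)\le\rho$ a.s.
\end{lemma}

\begin{proof}
Otherwise, for some $\rho'>\rho$, the double limit exceeds $\rho'$ on an event of positive probability. Let $P'$ be the law of $U$ conditioned on this event. Under $P'$, for every $k$, a.s.\ $\nu_n(A_k)>\rho'$ for infinitely many $n$.

Set $k_1=N_1=1$. Given $(k_j,N_j)$, choose nonrandom integers $N_{j+1}>N_j$, then $k_{j+1}>k_j$ and $l_j$, so that the following three events hold together with $P'$-probability at least $1-2^{-j}$:
\begin{enumerate}[(1)]
\item $\nu_n(A_{k_j})>\rho'$ for some $n\in[N_j,N_{j+1})$;
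\item none of $u_1,\dots,u_{N_{j+1}}$ lies in $A_{k_{j+1}}$;
\item distinct values among $u_1,\dots,u_{N_{j+1}}$ lie in distinct cells of $\mathcal P_{l_j}$.
\end{enumerate}
Event (2) can be arranged because $A_k\downarrow\emptyset$. Event (3) can be arranged because the nested partitions $\mathcal P_l$ separate points.

Let $\Pi$ consist of $A_1^c$ and the sets $(A_{k_j}\setminus A_{k_{j+1}})\cap E$, for $j\ge1$ and $E\in\mathcal P_{l_j}$. This is a nonrandom countable Borel partition. On (2) and (3), for $n<N_{j+1}$, every unit counted by $\nu_n(A_{k_j})$ is alone in its cell of $\Pi$ among the first $n$. By (1) and the Borel--Cantelli lemma, $\limsup_nS_n(\Pi)/n\ge\rho'$ with $P'$-probability one. This contradicts the definition of $\rho$.
\end{proof}

\begin{lemma}\label{lem:W}
For every Borel $f:\mathcal U\to[-a,a]$, with $a>0$, we have $\limsup_nW_n(f)\le a^2\phi(\rho)$ a.s., where $\phi(r)=\max_{0\le q\le r}4q(1-q)$ is the function of Section \ref{sec:exp}.
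\end{lemma}

\begin{proof}
Let $\lambda=\sum_i2^{-i}\lambda_i$, where $\lambda_i$ is the law of $u_i$. Let $g_k$ be the $\lambda$-conditional mean of $f$ given $\mathcal P_k$, set to zero on null cells. By martingale convergence, $g_k\to f$ outside a $\lambda$-null Borel set $N$. Almost surely no $u_i$ lies in $N$. Fix $\epsilon>0$ and put
\[
A_k=\Big\{u\notin N:\ \sup_{j\ge k}|g_j(u)-f(u)|>\epsilon\Big\},\qquad f_k=f1_{A_k}+g_k1_{A_k^c}.
\]
Then $A_k\downarrow\emptyset$, $|f_k|\le a$, and $|f-f_k|\le\epsilon$ outside $N$. So $W_n(f)^{1/2}\le W_n(f_k)^{1/2}+\epsilon$ a.s.

Let $n\ge k$. For a cell stratum $s$, let $\pi_s$ be the fraction of its units that lie in $A_k$. On its other units $f_k$ takes one common value. The empirical variance of $f_k$ in $s$ is a convex function of this common value and the remaining values. It is therefore largest when all of them are $\pm a$. It then equals $4a^2q(1-q)$, where $q\le\pi_s$ is the fraction of values that differ from the common one. So the variance is at most $a^2\phi(\pi_s)$. For a replicate stratum the variance is zero, and we set $\pi_s=0$. Since $\phi$ is concave,
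\[
W_n(f_k)\le a^2\sum_s\frac{n_s}n\phi(\pi_s)\le a^2\phi\{\nu_n(A_k)\}.
\]
The function $\phi$ is continuous and nondecreasing. Let $n\to\infty$, then $k\to\infty$ using Lemma \ref{lem:shrink}, and finally $\epsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact} and Remark \ref{rem}]
For rational $b$ and positive integer $t$, let
\[
m^t(u;b)=\int\psi(w;b)1\{\|\psi(w;b)\|\le t\}\,K(\mathrm dw\mid u).
\]
These are countably many bounded Borel functions of $u$. By Lemma \ref{lem:W}, applied to each coordinate, a.s.\ $W_n\{m^t(\cdot\,;b)\}\to0$ for all of them. Fix such a design sequence at which Assumption \ref{A} holds. For $r>0$, take a finite $r$-net $\Theta'$ of $\Theta$ consisting of rational points of $\Theta$. By the seminorm property and Jensen's inequality,
\[
W_n\{m(\cdot\,;\bmx)\}^{1/2}\le\max_{b\in\Theta'}W_n\{m^t(\cdot\,;b)\}^{1/2}+\zeta_n(t)^{1/2}+\sigma_n(r).
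\]
Let $n\to\infty$, then $t\to\infty$ and $r\to0$. The left side is $(\tr D)^{1/2}$, so $D\to0$ and $\Bs\to0$. Theorem \ref{thm:any} gives consistency. It also gives the studentized limit, since the eigenvalues of $\Vm$ are bounded away from zero and infinity.

For Remark \ref{rem}, uniform continuity gives $W_n\{m(\cdot\,;b)\}\to0$ for each $b$. The same display, without truncation, applies.
\end{proof}

\subsection{Designs that rule out consistent estimation}

We use the following construction here and in Section \ref{S3}. Fix a countable Borel partition $\Pi$. Give its cells i.i.d.\ uniform signs, independent of $U$, and let $\xi(u)$ be the sign of the cell containing $u$. Write $\E_\xi$ for expectation over the signs. Given $U$ and $n$, let $I_n$ be the set of the $S_n(\Pi)$ units that are alone in their cells. Let $\xi'$ equal $0$ on those cells and $\xi$ elsewhere. Given $\xi'$, the signs $\xi(u_i)$, $i\in I_n$, are independent and uniform, and each affects only one observation. Therefore, as laws of $(w_1,\dots,w_n)$,
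\begin{equation}\label{eq:mix}
\E_\xi\,\PP_{K_\xi}=\E_\xi\,\PP_{K_{\xi'}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Theorem \ref{thm:exact} shows that (i) implies (ii). For the rest of the proof, take $\hat\beta$ to be a near-minimizer and $\hat\Gamma$ the numerical derivative. By Theorem \ref{thm:any}, this choice does not affect (ii). That theorem holds along every sequence of kernels in $\mathcal K$. So $n\Vs$ is uniformly conservative, and (ii) implies (iii). For the same reason $\hat\Gamma$ is uniformly consistent.

Assume (iii), with estimator $\tilde V$. Let $\beta_K$ be the estimand under $K$, and put
\[
\delta(K,b)=\frac1n\sum_i\tr\V_K\{\psi(w_i;b)\},\qquad\delta(K)=\delta(K,\beta_K).
\]
Then $\tilde\delta=\tr(\hat\Gamma\tilde V\hat\Gamma^\T)$ is uniformly conservative and consistent on $\mathcal K$ for $\delta(K)=\tr\Dm$.

Fix $\Pi$. By Fubini's theorem, for almost every $U$, consistency holds at $K_\xi$ for almost every $\xi$. Fix such a $U$ at which uniform conservativeness and Assumption \ref{A} also hold. There is an $M$ with $\bE F^2\le M$ for all $K\in\mathcal K$ and all large $n$. Thus $\delta(K,b)\le M$, and we may truncate $\tilde\delta$ to $[0,M]$. Bounded convergence, \eqref{eq:mix} and uniform conservativeness give, in turn,
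\begin{equation}\label{eq:lower}
\E_\xi\delta(K_\xi)=\E_\xi\E_{K_\xi}\tilde\delta+o(1)=\E_\xi\E_{K_{\xi'}}\tilde\delta+o(1)\ge\E_\xi\delta(K_{\xi'})-o(1).
\end{equation}

We now compare the two variances directly. Let $\beta'=\beta_{K_{\xi'}}$ and $d_i=\{m_+(u_i;\beta')-m_-(u_i;\beta')\}/2$. Both are functions of $\xi'$. Under $K_\xi$,
\[
\Psi(\beta')=\frac1n\sum_{i\in I_n}\xi(u_i)d_i,
\]
whose second moment over the signs is at most $M/n$. Assumption \ref{A}(a) then gives $\E_\xi\|\beta_{K_\xi}-\beta'\|^2\le M/(c^2n)$. Also $|\delta(K,b)^{1/2}-\delta(K,b')^{1/2}|\le\sigma_n(\|b-b'\|)$, and \eqref{eq:mod} holds uniformly over $\mathcal K$. Hence
\[
\E_\xi\delta(K_\xi)=\E_\xi\delta(K_\xi,\beta')+o(1).
\]
For $i\in I_n$, the law of total variance shows that the variance of $\psi(w_i;\beta')$ under $K_0$ is the average of its variances under $K_+$ and $K_-$, plus $d_i^{\otimes2}$. For other $i$, the kernels $K_\xi$ and $K_{\xi'}$ agree at $u_i$. So
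\[
\E_\xi\delta(K_\xi,\beta')=\E_\xi\delta(K_{\xi'})-\frac1n\E_\xi\sum_{i\in I_n}\|d_i\|^2\le\E_\xi\delta(K_{\xi'})-d_0^2\frac{S_n(\Pi)}n .
\]
Together with \eqref{eq:lower}, this forces $S_n(\Pi)/n\to0$. The conclusion holds a.s.\ for every $\Pi$, so $\rho=0$.
\end{proof}

\subsection{Independent and identically distributed data}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
By Proposition \ref{prop:ex}, $\rho=0$. We verify Assumption \ref{A} a.s.\ on a smaller ball $\Theta$ centered at $\br$. Parts (b) and (c) follow from (i), (ii) and the strong law.

We use the uniform strong law \citep[Theorem 2]{Jennrich}: i.i.d.\ averages of a function that is continuous in a parameter on a compact set, and has an integrable envelope, converge uniformly a.s. By (ii), $\|\nabla_bm\|\le L$. So $\nabla\Psi(b)$ converges uniformly to the continuous function $\E\nabla_bm(u;b)$. Also $\Psi(\br)\to0$.

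Let $2c_0$ be the smallest singular value of $\Gamma^{\mathrm r}$. Choose $\Theta$ so that $\|\E\nabla_bm(u;b)-\Gamma^{\mathrm r}\|\le c_0/2$ on it. For large $n$, $\|\nabla\Psi-\Gamma^{\mathrm r}\|\le c_0$ on $\Theta$, and therefore $\|\Psi(b)-\Psi(b')\|\ge c_0\|b-b'\|$ there. The map $b\mapsto b-(\Gamma^{\mathrm r})^{-1}\Psi(b)$ is $1/2$-Lipschitz and eventually maps $\Theta$ into itself. Its fixed point $\bmx$ satisfies $\|\bmx-\br\|\le\|\Psi(\br)\|/c_0\to0$. This proves (a). Uniform convergence of $\nabla\Psi$ to a continuous limit proves (d), with $\Gm=\nabla\Psi(\bmx)$. By \eqref{eq:mod} and the strong law, $\Dm\to\E\V\{\psi(w;\br)\mid u\}$, which proves (e).

Finally, an event of probability one has conditional probability one a.s. So \eqref{eq:root} holds a.s.
\end{proof}

\section{Proofs for Section \ref{sec:reg}}\label{S2}

\begin{proof}[Proof of Corollary \ref{cor:ols}]
The function $\Psi$ is affine with slope $\Gm=-\bE(xx^\T)$. Since $\bE H^2=O(1)$, both $\Gm$ and $\bmx$ are bounded. So parts (a) and (d) of Assumption \ref{A} hold on a large ball $\Theta$. On that ball $F$ is at most a constant times $H$, and $\omega\le r\|x\|^2$. This gives (b) and (c), and (e) is assumed. By Chebyshev's inequality, the sample means of $xx^\T$ and $xy$ differ from $\bE(xx^\T)$ and $\bE(xy)$ by $\op(1)$. Hence $\hat\Gamma$ is consistent and the OLS estimator satisfies \eqref{eq:root}.
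\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qr}]
We check the conditions of Corollary \ref{cor:iid}. We have $F\le\|x\|$ and $\omega(w;b,r)\le\|x\|1(|y-x^\T b|\le r\|x\|)$. So (i) holds, and we may take $L(u)=2(\sup f)\E(\|x\|^2\mid u)$. By dominated convergence, $\nabla_bm(u;b)=-\E\{f(x^\T b\mid x,u)xx^\T\mid u\}$ exists and is continuous. This gives (ii) and the first part of (iii).

Let $\pi$ be the conditional probability of $\{y\le x^\T\br\}$ given $(x,u)$. Then $\E\V\{\psi(w;\br)\mid u\}\succeq\E\{\pi(1-\pi)xx^\T\}$. By continuity of the density, $0<\pi<1$ wherever $f(x^\T\br\mid x,u)>0$. A null vector of the last matrix would thus be a null vector of $\Gamma^{\mathrm r}$. This gives the second part of (iii).

The population check loss, centered at $b=0$, is convex. At $\br$ it has zero gradient and a positive definite Hessian, so $\br$ is its unique minimizer. The sample losses are convex and converge pointwise a.s., hence locally uniformly. So $\hat\beta\to\br$ a.s. Because $y$ has a conditional density, a.s.\ at most $p$ residuals are zero. The subgradient condition then gives $\|\bar\psi(\hat\beta)\|\le p\max_{i\le n}\|x_i\|/n$. This is $o(n^{-1/2})$ a.s., since $\E\|x\|^2<\infty$.
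\end{proof}

\section{Proofs for Section \ref{sec:exp}}\label{S3}

Let $T_i=(2Z_i-1)(2y_i-1)$. Given $U$, the $T_i$ are independent signs with means $\tau(u_i)$, and they are independent of the $Z_i$.

For OLS on $x=(1,Z)^\T$, the estimand is $\bmx=((1-\bar\tau)/2,\bar\tau)^\T$. The matrix $\Gm=-\E(xx^\T)$ is constant, the scores are bounded, and $\Dm\succeq\{(1-a^2)/4\}\E(xx^\T)$ for $\tau\in\mathcal T_a$. So Assumption \ref{A} holds uniformly over $\mathcal T_a$ and over design sequences. The second coordinate of $-(\Gm)^{-1}\psi(w_i;\bmx)$ is
\[
(4Z_i-2)\{y_i-\tfrac12-\bar\tau(Z_i-\tfrac12)\}=T_i-\bar\tau .
\]
By Theorem \ref{thm:any}, the slope has asymptotic variance $v(\tau)$, and the stratified interval has
\begin{equation}\label{eq:vt}
\tilde v=v(\tau)+W_n(\tau)+\op(1),
\end{equation}
uniformly over $\mathcal T_a$ and over design sequences. Since $W_n(\tau)\ge0$, it is honest at every design sequence.

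The lower bounds rest on the next lemma, which is a classical local asymptotic normality argument adapted to the target $\bar\tau$.

\begin{lemma}\label{lem:len}
For $\epsilon\in(0,1)$ there is a $\kappa>0$, depending only on $(\alpha,\epsilon)$, with the following property. If an interval is honest at a design sequence, then at that sequence, for every $a<1$,
\[
\liminf_n\inf_{\tau\in\mathcal T_a}\PP_\tau\{\tilde v>v(\tau)-\epsilon\}\ge\kappa.
\]
\end{lemma}

\begin{proof}
Take any sequence $\tau=\tau_n\in\mathcal T_a$, and write $v=v(\tau)\in[1-a^2,1]$. Let
\[
R=(nv)^{-1/2}\sum_i\{T_i-\tau(u_i)\},\qquad\Lambda_t=e^{tR}/\E_\tau e^{tR}.
\]
The law with density $\Lambda_t$ relative to $\PP_\tau$ is $\PP_{\tau_t}$, where $\tau_t=\tanh\{\operatorname{artanh}\tau+t(nv)^{-1/2}\}$. For fixed $t$ and large $n$, $\tau_t\in\mathcal T_{(1+a)/2}$. Taylor expansion gives $\bar\tau_t=\bar\tau+t\sqrt{v/n}+O(1/n)$.

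Under $\PP_\tau$, $R$ converges in law to $\mathcal N(0,1)$. Its exponential moments are bounded in $n$ by Hoeffding's lemma. Hence, for fixed $t$ and $L>0$,
\[
\E_\tau\Lambda_t^2\to e^{t^2},\qquad\E_\tau(\Lambda_{t+L}-\Lambda_t)_+\to p_L:=2\Phi(L/2)-1.
\]
Choose $L\in(2z\sqrt{1-\epsilon},2z)$, so that $p_L<1-\alpha$. Choose an integer $J$ with $J(1-\alpha)-1-(J-1)p_L\ge1$.

Let $E=\{\tilde v>v-\epsilon\}$. Outside $E$ we have $|C_n|\le2z\sqrt{(1-\epsilon)v/n}$, because $v\le1$. So for large $n$ the events $E_j=E^c\cap\{\bar\tau_{jL}\in C_n\}$, $j=1,\dots,J$, are disjoint. Using honesty, and then $\max_j\Lambda_{jL}\le\Lambda_L+\sum_{j<J}(\Lambda_{(j+1)L}-\Lambda_{jL})_+$, we obtain
\[
J(1-\alpha)-\sum_j\PP_{\tau_{jL}}(E)-o(1)\le\sum_j\PP_{\tau_{jL}}(E_j)\le\E_\tau\max_j\Lambda_{jL}\le1+(J-1)p_L+o(1).
\]
By the choice of $J$ and the Cauchy--Schwarz inequality,
\[
1-o(1)\le\sum_j\PP_{\tau_{jL}}(E)\le\PP_\tau(E)^{1/2}\{Je^{J^2L^2/2}+o(1)\}.
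\]
Take $\kappa=J^{-2}e^{-J^2L^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
Part (a) follows from \eqref{eq:vt} and Lemma \ref{lem:W}.

For (b), let $r=\min(\rho_0,1/2)$. Draw i.i.d.\ uniform $u_i$ and, independently, i.i.d.\ Bernoulli$(r)$ marks $\ell_i$. Let $\theta=(\ell_i,\ell_iu_i)_{i\ge1}$. The conditional law of $U$ given $\theta$ is a design in which the marked points are deterministic and the others are i.i.d.\ uniform. For almost every $\theta$, the first $n$ units include $rn+o(n)$ marked ones. By the proof of Proposition \ref{prop:ex}, the unmarked units a.s.\ occupy $o(n)$ cells of any given countable partition. So this design has index at most $r$.

Let $\tau_\theta$ equal $a$ on the countable set of marked points and $-a$ elsewhere. Then $v(\tau_\theta)=1-a^2$. Generate the outcomes from $\tau_\theta$. By the hypothesis and bounded convergence, under the joint law of $\theta$, $U$ and the data,
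\[
\Pr(\tilde v>1-a^2+\gamma+\epsilon)\to0.
\]
On the other hand, $\tau_\theta(u_i)=a(2\ell_i-1)$ a.s. Given $U$ alone, the data therefore follow the model with the constant effect $a(2r-1)$. Its variance is $1-a^2(1-2r)^2=1-a^2+a^2\phi(\rho_0)$. Lemma \ref{lem:len} and Fatou's lemma give
\[
\liminf_n\Pr\{\tilde v>1-a^2+a^2\phi(\rho_0)-\epsilon\}\ge\kappa.
\]
So $\gamma+2\epsilon\ge a^2\phi(\rho_0)$ for every $\epsilon\in(0,1)$.

For (c), fix $\Pi$ and use the signs $\xi$ and $\xi'$ of \eqref{eq:mix}. The kernel is affine in $\tau$, so $\E_\xi\PP_{a\xi}=\E_\xi\PP_{a\xi'}$. Here $v(a\xi)=1-a^2$ and $v(a\xi')=1-a^2+a^2S_n(\Pi)/n$. By Fubini's theorem and bounded convergence, for almost every $U$, this common law gives probability tending to zero to $\{\tilde v>1-a^2+\gamma+\epsilon\}$. By Lemma \ref{lem:len}, it gives probability at least $\kappa-o(1)$ to $\{\tilde v>1-a^2+a^2S_n(\Pi)/n-\epsilon\}$. Hence $a^2\limsup_nS_n(\Pi)/n\le\gamma+2\epsilon$ a.s. Since $\epsilon$ and $\Pi$ are arbitrary, $a^2\rho\le\gamma$.
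\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chi}]
Write $\chi=\chi(\mathcal F)$, and let $\|\cdot\|_Q$ be the $L_2(Q)$ norm. Let $\mathsf E_k$ be the $Q$-conditional expectation given $\mathcal P_k$. These are nested finite-rank orthogonal projections that converge strongly to the identity.

\emph{Upper bound.}
Fix $r>\chi$. There are a $k$ and finitely many functions $g$, constant on the cells of $\mathcal P_k$, such that each $\tau\in\mathcal F$ is within distance $r$ of one of them. For $n\ge k$ that function is constant within strata, so $W_n(\tau)\le|\tau-g|_n^2$. The right side has mean at most $r^2$ and variance $O(1/n)$, uniformly in $\tau$. By \eqref{eq:vt}, the uniform excess of the stratified interval is at most $r^2$, and hence at most $\chi^2$.

\emph{Lower bound.}
Each $\mathsf E_k\mathcal F$ is totally bounded, so $\sup_{\tau\in\mathcal F}\|\tau-\mathsf E_k\tau\|_Q\ge\chi$. Choose $\tau_k\in\mathcal F$ with $\|\tau_k-\mathsf E_k\tau_k\|_Q^2\ge\chi^2-1/k$. Pass to a subsequence that converges weakly in $L_2(Q)$. The limit has a version $\tau_\infty\in\mathcal T_a$. For $j\le k$,
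\[
\|\tau_k\|_Q^2\ge\|\mathsf E_j\tau_k\|_Q^2+\|\tau_k-\mathsf E_k\tau_k\|_Q^2.
\]
Letting $k\to\infty$ and then $j\to\infty$ gives
\begin{equation}\label{eq:gap}
\liminf_k\|\tau_k\|_Q^2\ge\|\tau_\infty\|_Q^2+\chi^2.
\end{equation}

For fixed $n$, the density of $\Pr_\tau$ relative to $\Pr_0$ is $\prod_{i\le n}\{1+T_i\tau(u_i)\}$. For each value of $(T_1,\dots,T_n)$, the product with $\tau=\tau_k$ converges weakly in $L_2(Q^n)$ to the product with $\tau=\tau_\infty$. Indeed, the products are bounded by $2^n$, and convergence holds against product test functions, whose span is dense. Hence $\Pr_{\tau_k}(E)\to\Pr_{\tau_\infty}(E)$ for every event $E$ determined by the first $n$ units.

Fix $\epsilon\in(0,1)$, and let $E_n=\{\tilde v>1-\|\tau_\infty\|_Q^2-2\epsilon\}$. Since $v(\tau_\infty)\to1-\|\tau_\infty\|_Q^2$ a.s., Lemma \ref{lem:len} and Fatou's lemma give $\liminf_n\Pr_{\tau_\infty}(E_n)\ge\kappa$. By the last paragraph and \eqref{eq:gap}, we can choose $k=k(n)$ with
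\[
\Pr\nolimits_{\tau_k}(E_n)\ge\Pr\nolimits_{\tau_\infty}(E_n)-1/n,\qquad
\|\tau_k\|_Q^2\ge\|\tau_\infty\|_Q^2+\chi^2-\epsilon.
\]
By Chebyshev's inequality, $v(\tau_{k(n)})\le1-\|\tau_\infty\|_Q^2-\chi^2+2\epsilon$ with probability tending to one. Therefore
\[
\liminf_n\Pr\nolimits_{\tau_{k(n)}}\{\tilde v>v(\tau_{k(n)})+\chi^2-4\epsilon\}\ge\kappa>0.
\]
The uniform excess is thus at least $\chi^2-4\epsilon$ for every $\epsilon\in(0,1)$.
\end{proof}

\end{document}
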